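# A Critical Exponent for Network Approximation of Dynamical Systems with $p$-Normed Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how regular an input-output map must be for tensor product networks to approximate it when its outputs lie in a $p$-Banach space, $0<p<1$. The inputs range over a closed set of uniformly bounded, uniformly Lipschitz functions of $m$ variables, normed with a weight that decays like $|\alpha|^{-a}$. We show that the critical Hölder exponent is $(1/p-1)\,m\max(1,1/a)$. Above it, every map can be approximated. Below it, there is a map from such an input set into a closed subspace of $L^p$ for which no network with values in that subspace does appreciably better than the zero network. The case of equality is not decided.

## I. Introduction

Dingankar and Sandberg [1] proved that a continuous input-output map $G$, defined on a closed set of suitably bounded Lipschitz inputs and taking values in a Banach space $E$, is a uniform limit of tensor product networks

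$$\sum_{i=1}^{\ell}\sum_{j=1}^{k(i)}c_{ij}\,u_{ij}[y_{ij}(\cdot)]\,v_i,\qquad v_i\in E. \tag{1}$$

Their theorem requires no basis in $E$. It is also indifferent to the number $m$ of variables on which the inputs depend, and to the rate at which the weight in the input norm decays.

Suppose now that outputs are measured by $(\int|v|^p)^{1/p}$ with $p<1$, or more generally by a $p$-norm, so that averaging can magnify errors. Is a finite incremental gain, that is, a Lipschitz condition on $G$, enough for approximation by the sums (1)?

We show that the answer depends on both $m$ and the weight. For an exponential weight it is yes when $p>m/(m+1)$ and no when $p<m/(m+1)$. Theorem 1 gives the corresponding threshold for every Hölder exponent and every power rate of decay.

Approximation by maps of finite rank without local convexity was studied by Klee [2] under the name of admissibility. It is possible on compact sets of finite covering dimension, by a theorem of Shuchat [3], and for maps into the whole of $L^p$, by a theorem of Riedrich. See [4] for these results and for the admissibility problem in quasi-Banach spaces. Network theorems in general vector spaces appear in [5] and [6]; the latter treats outputs that are not locally convex when the input set has finite dimension. The closest negative result in the literature known to us is Cauty's metric linear space that is not an absolute retract [7] (see [8] for the connection with admissibility).

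Our examples are, in particular, non-admissible subspaces of $L^p$. But non-admissibility alone gives no control of the modulus of continuity, and so says nothing about Lipschitz or Hölder systems. The contribution here is the exact exponent. Its sufficiency is a quantitative form of the partition-of-unity argument in [3], and nearly all of our work goes into showing that it cannot be lowered.

Several tools are borrowed. Inverse limits of the maps of Adams [9] were used by Kahn [10] and Taylor [11]. Products of cohomology classes as obstructions to local sections are due to Schwarz [12]. Our use of an Euler class resembles that in [13], and related nilpotence theorems are in [14]. Randomly shifted grids are a standard device for embedding transportation distances [15].

## II. Preliminaries

Fix positive integers $m,n$ and positive constants $r,\lambda$, and put $D=\mathbb R_+^m$. Let $w:D\to(0,1]$ be continuous and tend to zero at infinity. As in [1], $X_w$ is the space of continuous $x:D\to\mathbb R^n$ for which $\|x\|_w=\sup_\alpha w(\alpha)|x(\alpha)|$ is finite, where $|\cdot|$ is the Euclidean norm. We assume that the limit

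$$a=\lim_{|\alpha|\to\infty}\frac{\log(1/w(\alpha))}{\log|\alpha|}\in[0,\infty]$$

exists, and we set

$$\kappa=m\max(1,1/a)\in[m,\infty]. \tag{2}$$

An *input set* is a nonempty closed subset $B$ of $X_w$ whose members satisfy

$$|x(\alpha)|\le r,\qquad |x(\alpha)-x(\alpha')|\le\lambda|\alpha-\alpha'|,\qquad \alpha,\alpha'\in D.$$

Every input set is compact [1, proof of Theorem 1].

Fix $0<p<1$. A *$p$-Banach space* is a real vector space $E$ with an absolutely homogeneous, positive definite function $\|\cdot\|$ satisfying $\|v+v'\|^p\le\|v\|^p+\|v'\|^p$, and complete in the metric $\|v-v'\|^p$. Closed subspaces of $L^p(D)$ are examples. For $\gamma>0$, a map $G:B\to E$ is *$\gamma$-Hölder* if $\|Gx-Gy\|\le C\|x-y\|_w^\gamma$ for some constant $C$. A map has *finite rank* if its range spans a finite-dimensional space.

Let $Y$ be a family of continuous real functions on $X_w$ by which each bounded linear functional can be approximated uniformly on $B$. Let $U$ be a family of continuous real functions on $\mathbb R$ whose finite sums approximate $\exp$ uniformly on each bounded interval. We write $\mathcal T$ for the set of maps (1) with $c_{ij}\in\mathbb R$, $u_{ij}\in U$, $y_{ij}\in Y$ and $v_i\in E$. These maps are continuous and have finite rank. By [1, Appendix B], the sums $\sum_jc_ju_j[y_j(\cdot)]$ are uniformly dense in the continuous real functions on $B$.

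Dimension of a compact metric space means covering dimension [16]. The maximum norm of a vector is $|\cdot|_\infty$. Measures on a finite set $S$ are identified with vectors in $\mathbb R^S$, and $\mu(\phi)$ stands for $\sum_s\mu(s)\phi(s)$.

## III. The Critical Regularity of Input-Output Maps

### A. The threshold theorem

**Theorem 1.** *Let $0<p<1$ and $\gamma>0$, and let $\kappa$ be given by (2).*

1. *Suppose that $\gamma>\kappa(1/p-1)$. For every input set $B$ and every $p$-Banach space $E$, each $\gamma$-Hölder map $G:B\to E$ is a uniform limit of elements of $\mathcal T$.*

2. *Suppose that $\gamma<\kappa(1/p-1)$, and let $0<\epsilon<1$. There are an input set $B$, a closed subspace $E$ of $L^p(D)$, and a $\gamma$-Hölder map $G:B\to E$ with $\|Gx\|=1$ for all $x$, such that*
$$\sup_{x\in B}\|Gx-Mx\|\ge1-\epsilon$$
*for every continuous $M:B\to E$ of finite rank, and in particular for every $M\in\mathcal T$.*

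**Proof of Part 1.** Choose $0<b<\min(a,1)$ with $\gamma p>(1-p)m/b$. Let $0<\delta<1$, and let $C$ denote constants independent of $\delta$. We have $w(\alpha)\le C(1+|\alpha|)^{-b}$.

For each integer $j\ge0$ with $2^{jb}\le1/\delta$, take a $\delta2^{jb}$-net in the shell $\{\alpha\in D:2^j\le1+|\alpha|<2^{j+1}\}$, using at most $C(2^{j(1-b)}/\delta)^m$ points. The union $A$ of these nets has at most $C\delta^{-m/b}$ points. Using the Lipschitz bound on these shells and the bound $r$ on the others, we get

$$\|x-y\|_w\le\max_{\alpha\in A}|x(\alpha)-y(\alpha)|+C\delta,\qquad x,y\in B.$$

Sampling on $A$ maps $B$ onto a compact subset of $\mathbb R^{n|A|}$. That set has arbitrarily fine finite open covers of multiplicity at most $n|A|+1$. Hence there are a finite partition of unity $\{\phi_i\}$ on $B$ and points $x_i\in B$ such that at most $n|A|+1$ of the $\phi_i$ are nonzero at any point, and $\|x-x_i\|_w\le C\delta$ when $\phi_i(x)>0$. It follows that

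$$\Big\|Gx-\sum_i\phi_i(x)Gx_i\Big\|^p\le C\delta^{\gamma p}\sum_i\phi_i(x)^p\le C\delta^{\gamma p}(n|A|+1)^{1-p}.$$

The right side tends to zero with $\delta$. Replacing each $\phi_i$ by a sufficiently close sum $\sum_jc_{ij}u_{ij}[y_{ij}(\cdot)]$ proves Part 1.

**Proof of Part 2.** Choose $\zeta$ and $\sigma$ with

$$\gamma p/\kappa<\zeta<\sigma(1-p),\qquad 0<\sigma<1, \tag{3}$$

where $1/\infty=0$. Put $L_N=2^{N^2}$, and note that $L_{N+1}=L_N^{1+o(1)}$. The topological part of the argument is contained in the next lemma, which is proved in the appendices.

**Lemma 1.** *Let $0<\sigma<1$. There are a positive integer $\nu$, a nonempty compact metric space $H$, and continuous maps $\pi_N:H\to[0,1]^{\nu L_N}$ with the following properties. Put*

$$d_N(x,y)=2^{N^4}|\pi_Nx-\pi_Ny|_\infty,\qquad V_N(x,\rho)=\{y\in H:d_N(x,y)\le\rho\}.$$

*Then, for every sufficiently large $N_0$:*

*(i) $d_N\le2^{-3N^3}d_{N+1}$ for $N\ge N_0$, and $d_N(x,y)\to\infty$ when $x\ne y$.*

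*(ii) Let $S\subset H$ be finite, and let $x\mapsto\beta_x$ be a continuous map from $H$ to the nonnegative measures on $S$ of mass at most $1$. Then there is an $x\in H$ such that every $s\in S$ with $d_{N_0}(x,s)<1$ satisfies*

$$\beta_x(V_N(s,2))\le L_N^{-\sigma}\quad\text{for at least one }N\ge N_0.$$

We take $N_0$ large. All requirements on it below depend only on $p,\zeta,\sigma,\epsilon$ and the objects in Lemma 1. Sums over $N$ run over $N\ge N_0$.

*The outputs.* Let $\omega=(\omega_N)$ be a sequence of independent random vectors, with $\omega_N$ uniform in $[0,1)^{\nu L_N}$, and let $\Omega$ be the product probability space. The *$N$-th label* of $x\in H$ is the list of integer vectors

$$\lfloor2^{i^4+i^3}\pi_ix+\omega_i\rfloor,\qquad N_0\le i\le N.$$

Points with the same $N$-th label form a cell of a partition $\mathcal P_N(\omega)$ of $H$. These partitions are nested, and the cells of $\mathcal P_N(\omega)$ have $d_N$-diameter at most $2^{-N^3}$. For large $N_0$, the probability that $\mathcal P_N$ separates $x$ and $y$ is at most

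$$\sum_{i=N_0}^N\nu L_i2^{i^3}d_i(x,y)\le d_{N+1}(x,y).$$

For each $N$, form the product of $\Omega$ with the countable set of $N$-th labels, and give it $L_N^{-\zeta}$ times the product of probability and counting measure. The disjoint union of these spaces is standard, atomless and $\sigma$-finite. We may therefore identify its $L^p$ space isometrically with $L^p(D)$.

Let $Fx$ be the indicator function of the set of all triples $(N,\omega,\text{the $N$-th label of }x)$. Then

$$\|Fx\|^p=\Theta:=\sum_NL_N^{-\zeta},\qquad \|Fx-Fy\|^p\le2\sum_NL_N^{-\zeta}\min\{1,d_{N+1}(x,y)\}. \tag{4}$$

In particular $F$ is continuous. We have $\Theta L_{N_0}^\zeta\to1$ as $N_0\to\infty$, and we assume $\Theta\le1/2$. Let $E$ be the closed linear span of $F(H)$.

*The inputs.* For each $N$, let $c_{N,1},\dots,c_{N,\ell_N}$ be the functions $\cos(2^jt)$ and $\sin(2^jt)$ on $H$, where $t$ is a coordinate of $\pi_N$ and $0\le j\le N^4$. Their number is $\ell_N=L_N^{1+o(1)}$. If $d_N(x,y)\ge1$, then $2^j|t(x)-t(y)|\in[1/2,1]$ for some such $t$ and $j$. Thus

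$$d_N(x,y)\ge1\quad\Longrightarrow\quad\max_i|c_{N,i}(x)-c_{N,i}(y)|\ge1/4. \tag{5}$$

To a cube $Q\subset D$ attach the tent function $\min\{r,\lambda\operatorname{dist}(\cdot,\mathbb R^m\setminus Q)\}$, multiplied by a fixed unit vector of $\mathbb R^n$. We choose cubes $Q_{N,i}$, $1\le i\le\ell_N$, with mutually disjoint interiors, whose tents $\tau_{N,i}$ satisfy

$$\min_i\|\tau_{N,i}\|_w\ge L_N^{-1/\kappa-o(1)},\qquad\max_i\|\tau_{N,i}\|_w\to0. \tag{6}$$

If $a\ge1$, take the $Q_{N,i}$ from a subdivision of $[2^{-N},2^{1-N}]^m$ into $\lceil\ell_N^{1/m}\rceil^m$ equal cubes. Their side is $L_N^{-1/m+o(1)}$, and $w$ is bounded away from zero on the unit cube.

If $a<1$, list the unit lattice cubes of $D$ in order of distance from the origin, and allot them to the levels $N_0,N_0+1,\dots$ in turn. The cubes of level $N$ recede to infinity, but lie within distance $L_N^{1/m+o(1)}$ of the origin. So $w\ge L_N^{-a/m-o(1)}$ on them. This gives (6) in both cases.

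Define

$$Jx=\sum_{N,i}c_{N,i}(x)\tau_{N,i}.$$

Each tent vanishes outside the interior of its cube, so $Jx$ is bounded by $r$ and is $\lambda$-Lipschitz. By (6), $J:H\to X_w$ is continuous. By (5) and Lemma 1(i), it is injective. Thus $B=J(H)$ is an input set homeomorphic to $H$. Set $G=\Theta^{-1/p}F\circ J^{-1}$, so that $\|Gx\|=1$ on $B$.

To check the Hölder condition, take $x\ne y$ in $H$, and let $N\ge N_0$ be the least index with $d_N(x,y)\ge1$. By (5) and (6),

$$\|Jx-Jy\|_w\ge L_N^{-1/\kappa-o(1)}.$$

For $N_0\le i\le N-3$ we have $d_{i+1}(x,y)\le d_{N-2}(x,y)\le2^{-3(N-2)^3}$. Hence (4) gives

$$\|Fx-Fy\|^p\le2^{-3(N-2)^3}+2\sum_{i\ge N-2}L_i^{-\zeta}=L_N^{-\zeta+o(1)}.$$

Both bounds depend on $x,y$ only through $N$. Since $\zeta>\gamma p/\kappa$, the map $G$ is $\gamma$-Hölder.

*Linear combinations of outputs.* Let $S\subset H$ be finite and ordered. For $\mu\in\mathbb R^S$ write $F\mu=\sum_s\mu(s)Fs$. Let $\mu_N^\omega$ be obtained by moving all the mass of $\mu$ in each cell of $\mathcal P_N(\omega)$ to the first point of $S$ in that cell. Put

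$$\Gamma_\mu(\omega)=\sum_NL_N^{-\zeta}\sum_s|\mu_N^\omega(s)|^p,\qquad \beta^\mu(s)=\mathbb E\sum_NL_N^{-\zeta}|\mu_N^\omega(s)|^p.$$

The nonnegative measure $\beta^\mu$ depends continuously on $\mu$, and

$$\beta^\mu(S)=\mathbb E\,\Gamma_\mu=\|F\mu\|^p. \tag{7}$$

Since $p<1$, the total variation of $\mu_i^\omega$ is at most $(L_i^\zeta\Gamma_\mu(\omega))^{1/p}$. For $i\ge N$, passing from $\mu_{i+1}^\omega$ to $\mu_i^\omega$ moves each atom a $d_N$-distance of at most $2^{-i^3}$. Also $\mu_i^\omega=\mu$ for large $i$. So if $\phi$ is $5$-Lipschitz with respect to $d_N$, then

$$|\mu(\phi)-\mu_N^\omega(\phi)|\le e_N\Gamma_\mu(\omega)^{1/p},\qquad e_N:=5\sum_{i\ge N}2^{-i^3}L_{i+1}^{\zeta/p}. \tag{8}$$

The numbers $e_N$ decay faster than every negative power of $L_N$.

The next lemma says that $\mu$ has almost no net mass in a region where $\beta^\mu$ is thinly spread.

**Lemma 2.** *Let $N_0$ be sufficiently large, let $N\ge N_0$, and let $\|F\mu\|\le1$. Suppose that $\phi:H\to[0,1]$ is $3$-Lipschitz with respect to $d_N$, and that $\beta^\mu(V_N(y,1))\le L_N^{-\sigma}$ whenever $\phi(y)\ne0$. Then $|\mu(\phi)|\le2^{-N}$.*

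*Proof of the Lemma.* Write $L=L_N$ and $k=\lceil L^\sigma\rceil$. By (7) there is an $\omega$ with $\Gamma_\mu(\omega)\le1$, and then $\sum_s|\mu_N^\omega(s)|^p\le L^\zeta$. Among the atoms of $\mu_N^\omega$ in $\{\phi\ne0\}$, let $y_1,y_2,\dots$ be the positions of the $k$ largest in absolute value, or of all of them if there are fewer. Each remaining atom in $\{\phi\ne0\}$ has size at most $(L^\zeta/k)^{1/p}$. So these remaining atoms have total variation at most $L^{\zeta/p}k^{1-1/p}$.

Put $\psi_i=(1-d_N(\cdot,y_i))_+$ and, with empty maxima equal to zero,

$$\chi_0=1-\max_j\psi_j,\qquad\chi_i=\max_{j\le i}\psi_j-\max_{j<i}\psi_j\quad(i\ge1).$$

These functions are nonnegative, are $2$-Lipschitz, and sum to $1$. Hence (8) applies to every $\phi\chi_i$. Since $\chi_0$ vanishes at each $y_i$,

$$|\mu(\phi\chi_0)|\le L^{\zeta/p}k^{1-1/p}+e_N.$$

For $i\ge1$, the function $\chi_i$ vanishes outside $V_N(y_i,1)$. The random variable

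$$\Gamma_\mu(\omega')+L^{\sigma-\zeta}\sum_{s\in S\cap V_N(y_i,1)}|\mu_N^{\omega'}(s)|^p$$

has mean at most $2$. Applying (8) at an $\omega'$ where it is at most $2$, we obtain

$$|\mu(\phi\chi_i)|\le2^{1/p}\big(L^{(\zeta-\sigma)/p}+e_N\big).$$

Summing over $i$ and using $L^\sigma\le k\le2L^\sigma$ gives

$$|\mu(\phi)|\le(1+2^{1+1/p})\big(L^{(\zeta-\sigma(1-p))/p}+L^\sigma e_N\big).$$

By (3), this is at most $2^{-N}$ for large $N$, independently of $S$ and $\mu$. ∎

*The lower bound.* Suppose that the conclusion of Part 2 fails. After rescaling and composing with $J$, there is a continuous $M:H\to E$ of finite rank with

$$\max_{x\in H}\|Fx-Mx\|<(1-\epsilon)\Theta^{1/p}. \tag{9}$$

Write $M$ as a finite sum of fixed vectors with continuous coefficients. Perturb those vectors into the linear span of $F(H)$, keeping (9). Then $Mx=F\mu_x$ for a finite set $S$ and a continuous map $x\mapsto\mu_x\in\mathbb R^S$. Moreover $\|F\mu_x\|^p\le2\Theta\le1$.

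Apply Lemma 1(ii) to the measures $\beta^{\mu_x}$. Fix the resulting point $x$, and put $\mu=\mu_x$. Define

$$\phi=(1-d_{N_0}(\cdot,x))_+,\qquad S_N=\{s\in S:\beta^\mu(V_N(s,2))\le L_N^{-\sigma}\},$$

$$\psi_N=(1-d_N(\cdot,S_N))_+,\qquad\phi_N=\phi\,\psi_N\prod_{N_0\le i<N}(1-\psi_i),$$

with $\psi_N=0$ if $S_N$ is empty. Every $s\in S$ with $\phi(s)>0$ belongs to some $S_N$. Therefore $\phi=\sum_N\phi_N$ on $S$.

By Lemma 1(i), $\phi_N$ is $3$-Lipschitz with respect to $d_N$. If $\phi_N(y)\ne0$, then $V_N(y,1)\subset V_N(s,2)$ for some $s\in S_N$. So Lemma 2 applies to each $\phi_N$, and

$$|\mu(\phi)|\le2^{1-N_0}.$$

Now use $S\cup\{x\}$ in place of $S$. Apply (8) to $\delta_x-\mu$, where $\delta_x$ is the unit mass at $x$, choosing an $\omega$ at which $\Gamma_{\delta_x-\mu}$ does not exceed its mean. Since $\phi(x)=1$, we get

$$|1-\mu(\phi)|\le\big(L_{N_0}^{\zeta/p}+e_{N_0}\big)\|Fx-F\mu\|.$$

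Together with (9), the last two inequalities give

$$1\le2^{1-N_0}+(1-\epsilon)\big(L_{N_0}^{\zeta/p}+e_{N_0}\big)\Theta^{1/p}.$$

The right side does not involve $M$, and it tends to $1-\epsilon$ as $N_0\to\infty$. For $N_0$ chosen large enough at the outset, this is a contradiction. ∎

**Comments.**

1. For $\gamma=1$ the threshold is $p=\kappa/(\kappa+1)$. Thus for signals of one variable it is $p=1/2$ with an exponential weight, and $p=2/3$ with the weight $(1+\alpha)^{-1/2}$.

2. The first choice of cubes uses nothing about the decay of $w$. So the conclusion of Part 2 holds for every weight whenever $\gamma<m(1/p-1)$, with inputs supported in the unit cube.

3. The set $B$ in Part 2 cannot be convex. On a convex input set, the identity is a uniform limit of continuous maps into polytopes contained in $B$. On each polytope the argument for Part 1 works with a fixed multiplicity, and so applies to every continuous $G$.

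## IV. Conclusion

For $p$-normed outputs, the Hölder regularity that guarantees approximation by tensor product networks on all input sets has the critical value $(1/p-1)\,m\max(1,1/a)$. When $a>0$ this value tends to zero as $p\to1$, in agreement with the sufficiency of continuity in [1]. We have not settled what happens at the critical value itself. The obstruction uses a prime that must grow as $\gamma$ approaches that value, so the present proof does not reach it.

## Appendix A

### Choosing One of $k$ Clusters

In this appendix all spaces are compact metric, $q$ is an odd prime, and $\eta=\log3/\log q$. We write $K(P)$ for the complex $K$-theory ring $K^0(P)$. Besides Bott periodicity and the exact sequence of a cofibration, we use the following standard facts [17], [18], [19].

* **(K1)** If closed sets $P_1,\dots,P_e$ cover $P$ and $c_i\in K(P)$ restricts to zero on $P_i$, then $c_1\cdots c_e=0$. In particular, classes of rank zero are nilpotent.
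* **(K2)** An $l$-sheeted covering $\theta:P'\to P$ has an additive transfer $\theta_*$ with $\theta_*\theta^*c=c\cdot\theta_*1$, where $\theta_*1$ has rank $l$.
* **(K3)** If $\xi$ is a complex line bundle on $P$, a class that pulls back to zero on the sphere bundle of $\xi^{\oplus q}$ is a multiple of $(1-\xi)^q$. This is the Gysin sequence.
* **(K4)** $K$ takes inverse limits of compact spaces to direct limits.

We say that a map $\theta:P'\to P$ has *index at most $e$* if $c_1\cdots c_e=0$ whenever the classes $c_i\in K(P)$ satisfy $qc_i=0$ and $\theta^*c_i=0$. Grouping factors shows that index bounds multiply under composition. Also, an index bound for a composite $\theta\circ\theta'$ is an index bound for $\theta$.

**Lemma 3.** *If $q^i$ is the largest power of $q$ dividing $l$, then every $l$-sheeted covering $\theta:P'\to P$ has index at most $(3q)^i$.*

*Proof.* First let $l$ be prime to $q$. If $\theta^*c=0$, then (K2) gives $c(l+z)=0$ with $z$ nilpotent. So a power of $l$ annihilates $c$. If also $qc=0$, then $c=0$. The index is thus at most $1$.

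Next let $\theta$ be a principal $\mathbb Z/q$-bundle. Its associated line bundle $\xi$ satisfies $\xi^q=1$, and the sphere bundle of $\xi^{\oplus q}$ is $W=(P'\times S^{2q-1})/(\mathbb Z/q)$. The lens space $S^{2q-1}/(\mathbb Z/q)$ has dimension $2q-1$. It is therefore a union of $2q$ closed sets, each a finite disjoint union of contractible polyhedra, and its covering by $S^{2q-1}$ has a section over each of them. Pulling back, we cover $W$ by $2q$ closed sets on each of which $W\to P$ lifts to $P'$.

By (K1), a product of $2q$ classes in $\ker\theta^*$ vanishes on $W$. By (K3), it is a multiple of $(1-\xi)^q$. The latter is congruent to $1-\xi^q=0$ modulo $q$. One further factor annihilated by $q$ thus makes the product zero, so the index is at most $2q+1\le3q$.

In general, let $\widehat P\to P$ be the principal bundle of orderings of the fibres, and let $\Pi$ be a Sylow $q$-subgroup of the symmetric group on $l$ letters. The orbits of $\Pi$ have sizes that are powers of $q$ and sum to $l$. So some orbit has size $q^j$ with $j\le i$. Let $\Pi_0$ be the stabilizer in $\Pi$ of a letter in that orbit. Since $\Pi$ is a $q$-group, there is a chain of $j$ inclusions from $\Pi_0$ to $\Pi$, each normal of index $q$.

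Hence $\widehat P/\Pi_0\to\widehat P/\Pi$ is a composite of $j$ principal $\mathbb Z/q$-bundles, while $\widehat P/\Pi\to P$ has degree prime to $q$. The map $\widehat P/\Pi_0\to P$ therefore has index at most $(3q)^j$. It factors through $\theta$, by evaluating an ordering at the chosen letter. ∎

**Lemma 4.** *Let $\{O_s\}_{s\in S}$ be a finite open cover of $P$, and put $S(t)=\{s:t\in O_s\}$. Let $\sim$ be a reflexive symmetric relation on $S$. Suppose that on each $S(t)$ it is an equivalence relation with at most $k$ classes, where $k\ge1$ is real.*

*Then there are a space $P'$ with $\dim P'\le\dim P$, a map $\theta:P'\to P$ of index at most some integer $e\le2k^{1+\eta}$, and a partition of unity $\{\phi_s\}_{s\in S}$ on $P'$, such that for each $t'$ the set $\{s:\phi_s(t')>0\}$ lies in one class of $S(\theta t')$.*

*Proof.* Choose continuous $h_s\ge0$ with $O_s=\{h_s>0\}$. The height of a class of $S(t)$ is the largest value of $h_s(t)$ on it. Let $a_l(t)$ be the $l$-th largest height, or zero if there are fewer than $l$ classes. Equivalently, $a_l(t)$ is the maximum of $\min_{s\in A}h_s(t)$ over the sets $A\subset S$ of $l$ pairwise unrelated elements, an empty maximum being zero. Hence $a_l$ is continuous.

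Since $a_1>0$ and $a_l=0$ for $l>k$, the open sets $\{a_l>a_{l+1}\}$, $1\le l\le k$, cover $P$. Shrink them to a closed cover $\{P_l\}$.

For $t\in P_l$, exactly $l$ classes have height greater than $a_{l+1}(t)$. To each such class attach the probability vector on $S$ that is proportional to $(h_s(t)-a_{l+1}(t))_+$ on the class and is zero elsewhere. Let $P_l'\subset P_l\times\mathbb R^S$ consist of all pairs formed by a point $t$ and one of its $l$ vectors.

The projection $P_l'\to P_l$ is an $l$-sheeted covering. Indeed, at a given point choose representatives $s_1,\dots,s_l$ of these classes with $h_{s_j}>a_{l+1}$. The inequalities persist nearby. There the $l$ vectors are the normalizations of

$$\big((h_s(t)-a_{l+1}(t))_+\,\mathbf 1_{\{s\sim s_j\}}\big)_{s\in S},\qquad1\le j\le l,$$

which are continuous in $t$ and have disjoint supports.

Let $P'$ be the disjoint union of the $P_l'$, let $\theta$ be the projection, and let $\phi_s$ be the coordinates of the attached vector. The space $P'$ is a finite union of closed sets that embed in $P$, so $\dim P'\le\dim P$.

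By (K1), the sum of the index bounds for the coverings is an index bound for $\theta$. At most $k/q^i$ of the integers $l\le k$ are divisible by $q^i$. So Lemma 3 bounds this sum by

$$\sum_{0\le i\le\log_qk}\frac{k}{q^i}(3q)^i\le2k\cdot3^{\log_qk}=2k^{1+\eta}.\qquad∎$$

## Appendix B

### Proof of Lemma 1

Choose an odd prime $q$ so large that $\sigma(1+\eta)<1$, where $\eta=\log3/\log q$.

*The space $H$.* Adams [9, Theorem 1.7] proved that, for suitable positive even integers $d$ and $h$, the Moore space $Z=S^{d-1}\cup_qe^d$ admits a map $\Sigma^hZ\to Z$ that induces an isomorphism on reduced $K$-theory. Here $\widetilde K(Z)\cong\mathbb Z/q$. It is generated by the pullback $b$ of a generator of $\widetilde K(S^d)$ under the collapse $Z\to S^d$.

After an even number of suspensions, we may assume that $d\ge6$ and that $h$ divides $d$. Composing suspensions of the Adams map then gives a map $S^d\wedge Z\to Z$ that is an isomorphism on $\widetilde K$. The composite

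$$g:Z\times Z\to Z\wedge Z\to S^d\wedge Z\to Z$$

pulls $b$ back to the external product $b\times b$, multiplied by an integer prime to $q$.

All external powers of $b$ are nonzero. To see this, note that $\pi_d(Z)=0$ because $q$ is odd, while $\pi_{d-1}(Z)=\mathbb Z/q$. The exact sequence $\pi_d(Z)\to[Z,Z]\to\pi_{d-1}(Z)$ shows that $q$ times the identity of $Z$ is null-homotopic. Hence $q\widetilde K(W)=0$ for every smash power $W$ of $Z$. The cofibre sequence $Z\to S^d\xrightarrow{q}S^d$, smashed with $W$, shows that the kernel of $c\mapsto c\times b$ on $\widetilde K(W)$ is $q\widetilde K(W)$. By induction the external powers are nonzero on the smash powers of $Z$, whose reduced $K$-groups inject into those of the Cartesian powers.

Replace $Z$ by a homotopy equivalent compact polyhedron in some $[0,1]^\nu$, and replace $g$ by a homotopic piecewise linear map. Fix $\Lambda\ge1$ such that, in maximum norms, $g$ is $\Lambda$-Lipschitz and there is a $\Lambda$-Lipschitz retraction $R$ of the closed $1/\Lambda$-neighbourhood of $Z$ onto $Z$. We apply $R$ factor by factor to powers of $Z$. In particular, two maps into a power of $Z$ that are within $1/\Lambda$ of each other are homotopic.

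Put $Z_N=Z^{L_N}$. Define $g_N:Z_{N+1}\to Z_N$ by applying $g$ to consecutive pairs of factors, in $2N+1$ rounds. Let $H$ be the inverse limit, with projections $\pi_N$.

For $I\subset\{1,\dots,L_N\}$, let $b_I\in K(Z_N)$ be the product of the copies of $b$ from the factors in $I$. Up to an integer factor prime to $q$,

$$g_N^*b_I=b_{I^+},\qquad|I^+|=|I|\,L_{N+1}/L_N, \tag{10}$$

where $I^+$ indexes the factors lying over $I$. If $I$ is the full index set, then so is $I^+$. Thus (K4) shows that $\pi_N^*b_I\ne0$ for the full index set.

Write $|z|_N=2^{N^4}|z|_\infty$. Take $N_0$ so large that, for all $N\ge N_0$ and with $T=2(N+1)^2$,

$$\Lambda^{2N+1}\le2^{N^3},\qquad2(10\Lambda)^T\le2^{N^3},\qquad2^{N^3+1}\le2^{N^4}/\Lambda, \tag{11}$$

$$16T(T+1)\le(N+1)^5,\qquad L_NL_{N+1}^{-\sigma(1+\eta)}\ge((N+1)!)^5. \tag{12}$$

The first inequality in (11) gives

$$|g_Nz-g_Nz'|_N\le2^{-3N^3}|z-z'|_{N+1}. \tag{13}$$

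Distinct points of $H$ have distinct projections for all large $N$, so (i) follows.

*The inductive statement.* Call $s\in S$ *heavy* for a measure $\beta$ if $\beta(V_N(s,2))>L_N^{-\sigma}$ for all $N\ge N_0$. This is an open condition on $\beta$: for large $N$ the ball meets $S$ only in $s$, and the thresholds decrease, so only finitely many of the inequalities matter.

Suppose that (ii) fails. Then for every $x\in H$ some $s$ with $d_{N_0}(x,s)<1$ is heavy for $\beta_x$. Put $\Delta=|S|+\nu L_{N_0}$. For each $N\ge N_0$ we shall construct:

* a compact metric space $P$ of dimension at most $\Delta$;
* a continuous family $(\beta_t)_{t\in P}$ of nonnegative measures on $S$ of mass at most $1$;
* a continuous map $f:P\to Z_N$, an index set $I$, and numbers $u>0$ and $1\le\rho\le2^{N^3}$.

They will satisfy the following conditions.

**(a)** $f^*b_I\ne0$, and $|I|\ge L_Nu^{1+\eta}/(N!)^5$.

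**(b)** For each $t$, some $s$ with $|\pi_Ns-f(t)|_N<\rho$ is heavy for $\beta_t$.

**(c)** For each $t$, $\ \beta_t\{s:|\pi_Ns-f(t)|_N\le\rho+2\}\le u$.

This leads to a contradiction. By (b) and (c), $u>L_N^{-\sigma}$. Since $\sigma(1+\eta)<1$, condition (a) forces $|I|>\Delta$ for large $N$. But $b_I$ is pulled back from the smash product of $|I|$ copies of $Z$, which is then $\Delta$-connected. Every map from $P$ to that smash product is null-homotopic, since it factors up to homotopy through a nerve of dimension at most $\Delta$. Thus $f^*b_I=0$, contrary to (a).

For $N=N_0$, take $P=\{(\beta_x,\pi_{N_0}x):x\in H\}$, with $\beta_t$ and $f$ its two projections. Let $I$ be the full index set, and put $u=\rho=1$. The class $f^*b_I$ is nonzero because its pullback to $H$ is nonzero. The other conditions are immediate.

Now suppose that the data are given at stage $N$. We construct them at stage $N+1$.

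*Finding separated clusters.* Put $\rho_j=2(10\Lambda)^j$ for $0\le j\le T$. A *type* is a pair $\tau=(j,v)$, where $0\le j<T$ and $v$ is an integer power of $\sqrt2$ in the interval $(L_{N+1}^{-\sigma},2)$. There are at most $T(T+1)$ types.

Call $s$ a *candidate of type $(j,v)$ at $t$* if it has the two properties in (b) and

$$\beta_t(V_{N+1}(s,\rho_j))>v/2,\qquad\beta_t(V_{N+1}(s,\rho_{j+1}))<v. \tag{14}$$

This is an open condition on $t$.

Every $t$ has a candidate of some type. For $s$ as in (b), the masses $m_j=\beta_t(V_{N+1}(s,\rho_j))$ are nondecreasing and lie in $(L_{N+1}^{-\sigma},1]$. Since $L_{N+1}=(\sqrt2)^T$, some $j<T$ has $m_{j+1}<\sqrt2\,m_j$. The interval $(m_{j+1},2m_j)$ then contains a suitable $v$.

Fix a type $(j,v)$, and write $s\sim s'$ if $d_{N+1}(s,s')\le2\rho_j$. Two candidates of this type at the same $t$ cannot have distance in $(2\rho_j,4\rho_j]$. Otherwise their balls of radius $\rho_j$ would be disjoint subsets of $V_{N+1}(s,\rho_{j+1})$, contradicting (14). So $\sim$ is an equivalence relation on these candidates.

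Balls of radius $\rho_j$ about inequivalent candidates are disjoint, and each has mass greater than $v/2$. By (11) and (13), their intersections with $S$ lie in the set in (c). There are therefore at most $2u/v$ classes.

The open sets $\{t:t\text{ has a candidate of type }\tau\}$ cover $P$. Shrink them to a closed cover $\{P_\tau\}$, and discard empty members. Apply Lemma 4 on each $P_\tau$, with $O_s$ the set where $s$ is a candidate of type $\tau$. We obtain maps $\theta_\tau:P_\tau'\to P_\tau$ with integer index bounds

$$e_\tau\le2(2u/v)^{1+\eta}\le8(u/v)^{1+\eta}.$$

*Keeping a long product.* For $\tau=(j,v)$, put

$$k_\tau=\left\lceil\frac{L_Nv^{1+\eta}}{((N+1)!)^5}\right\rceil.$$

By (12), the number being rounded is at least $1$, so rounding at most doubles it. Using (12) again, and then (a), we get

$$\sum_\tau e_\tau k_\tau\le16T(T+1)\frac{L_Nu^{1+\eta}}{((N+1)!)^5}\le|I|.$$

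We can thus choose mutually disjoint subsets of $I$, with $e_\tau$ subsets of size $k_\tau$ assigned to each $\tau$.

For some $\tau$, one of its assigned subsets $I'$ satisfies

$$\theta_\tau^*f^*b_{I'}\ne0. \tag{15}$$

Suppose otherwise. Each class $f^*b_{I'}$ is annihilated by $q$, so the index bound would make the product of the $e_\tau$ classes assigned to $\tau$ vanish on $P_\tau$. By (K1), the product over all types would vanish on $P$. But that product divides $f^*b_I\ne0$.

Fix $\tau=(j,v)$ and $I'$ satisfying (15). Write $P'=P_\tau'$ and $\theta=\theta_\tau$, and let $\{\phi_s\}$ be the partition of unity from Lemma 4.

*The next stage.* For $t'\in P'$ define

$$f'(t')=R\Big(\sum_s\phi_s(t')\,\pi_{N+1}s\Big),\qquad\beta'_{t'}=\beta_{\theta t'},$$

and put $u'=v$ and $\rho'=3\Lambda\rho_j$. By (11), $1\le\rho'\le2^{N^3}$.

Given $t'$, take any $s$ with $\phi_s(t')>0$. This $s$ is a candidate of type $\tau$ at $\theta t'$. The convex combination above is within $2\rho_j$ of $\pi_{N+1}s$ in the norm $|\cdot|_{N+1}$. By (11) it lies in the domain of $R$, and

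$$|f'(t')-\pi_{N+1}s|_{N+1}\le2\Lambda\rho_j<\rho'. \tag{16}$$

This proves (b) at stage $N+1$. The set in (c) at that stage is contained in $V_{N+1}(s,5\Lambda\rho_j+2)$, and hence in $V_{N+1}(s,\rho_{j+1})$. By (14) its mass is less than $v$, which proves (c).

Finally, (13), (16) and (11) give

$$|g_Nf'(t')-f(\theta t')|_N\le|g_Nf'(t')-\pi_Ns|_N+|\pi_Ns-f(\theta t')|_N\le1+\rho\le2^{N^4}/\Lambda.$$

Thus $g_N\circ f'$ and $f\circ\theta$ are homotopic. By (10) and (15), $f'^*b_{(I')^+}\ne0$, and

$$|(I')^+|=k_\tau\frac{L_{N+1}}{L_N}\ge\frac{L_{N+1}(u')^{1+\eta}}{((N+1)!)^5}.$$

This is (a) at stage $N+1$. The induction is complete, and (ii) follows. ∎
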